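# A universal efficiency limit for omnidirectional slip-driven microswimmers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The swimming efficiency of a slip-driven body along one axis can be made arbitrarily large by a suitable choice of shape. We ask whether a single shape can be highly efficient in all directions, and prove that it cannot. Every smooth body has a direction in which its efficiency is below an absolute constant, even if helical motion is allowed. The reason is that perfect slip lowers the orientation-averaged Stokes drag by at most a universal factor. The proof rests on a Korn-type inequality for capacity whose constant is independent of the body. We also construct bodies whose efficiency is arbitrarily large on a whole plane of directions, and bodies whose worst-direction efficiency exceeds any given number below 150%, three times the value for a sphere.

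**Key words.** Low-Re locomotion, shape optimization, perfect slip, Korn inequality, capacity

**AMS subject classifications.** 76D07, 49Q10, 31B15, 76Z10

## 1. Introduction

Ciliated cells and phoretic particles are commonly modeled as rigid bodies that drive a Stokes flow through a tangential slip velocity. Their performance is measured by Lighthill's efficiency [12], the power needed to tow the body divided by the power spent in swimming at the same velocity. This ratio may exceed one, so it is natural to ask what limits it.

For a sphere, Stone and Samuel [17] proved the bound $3/4$, and the exact maximum is $1/2$ [14]. No bound holds for general shapes: Leshansky et al. [11] showed that the axial efficiency of prolate spheroids diverges with the aspect ratio. Nasouri, Vilfan and Golestanian [15] later expressed the least power of any given shape through its no-slip and perfect-slip resistance tensors. Their theorem leaves open how far apart these two tensors can be.

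More recently, Liu, Zhu, Guo, Bonnet and Veerapaneni [13] optimized the slip and the shape together for bodies of revolution, and reached an axial efficiency of 580% at reduced volume $0.6$. Slip optimization for general shapes and prescribed swimming directions was then developed in [2, 7]. The shapes found in [13] are strongly adapted to one direction. A swimmer that must keep its orientation while it maneuvers needs all directions. This raises a question that does not seem to have been considered: *can a shape be made arbitrarily efficient in every direction, if the slip is re-optimized for each?*

In this work we show that the answer is no. Our first contribution is a bound on the worst-direction efficiency that is independent of the shape, with no assumption on symmetry, topology, curvature or reduced volume (Theorem 3.1). The second is the estimate behind it, which bounds the capacity of a body by the strain energy of any decaying field that has magnitude at least one on its surface (Proposition 3.3). For the full gradient, this follows from the definition of capacity. Viscous dissipation controls only the symmetric gradient, and the Korn constant of the fluid domain can be arbitrarily large.

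The closest tools we know are the Korn–Poincaré inequalities for fields with small jump set [4, 5], from which we borrow the idea of comparing values along segments that avoid the obstacle. They require control of the surface area, as does the existence theory for slip obstacles in [3], and no such control is available here. Cianchi and Maz'ya [6] obtain domain-independent constants by integrating along rays. They estimate a field in terms of its strain and its boundary values, whereas we must estimate the boundary values themselves.

Section 2 sets up the flow problem. Section 3 states and proves the bounds, Section 4 constructs the efficient bodies, and Section 5 lists what remains open. Auxiliary proofs are collected in the appendices.

## 2. Forward problem formulation

### 2.1. Geometry and notation

A *body* is a nonempty bounded open set $K\subset\mathbb R^3$ with smooth boundary $\Gamma$ and connected exterior $\Omega=\mathbb R^3\setminus\overline K$. The unit normal $n$ points into $K$. The viscosity is set to one. A *rigid motion* is a field $x\mapsto U+\omega\times x$. The letters $c,C$ denote positive absolute constants.

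The Newtonian capacity of a compact set $S$ is normalized by
$$\operatorname{Cap}(S)=\inf\Big\{\int_{\mathbb R^3}|\nabla\varphi|^2:\ \varphi\in C_c^\infty,\ \varphi\ge1\text{ on }S\Big\},$$
and we write $\operatorname{Cap}(K)$ for $\operatorname{Cap}(\overline K)$. We use the following classical facts [10]. Capacity is subadditive, is continuous along decreasing sequences of compact sets, vanishes on rectifiable curves, and does not increase under orthogonal projection. Moreover,
$$\iint\frac{d\lambda(x)\,d\lambda(y)}{4\pi|x-y|}\ \ge\ \frac{\lambda(S)^2}{\operatorname{Cap}(S)}\tag{2.1}$$
for every signed measure $\lambda$ on $S$ for which the integral converges absolutely.

### 2.2. Flow equations and drag

A field $v\in C^\infty(\overline\Omega;\mathbb R^3)$ is *admissible* if $\nabla\cdot v=0$, $v=O(|x|^{-1})$ and $\nabla v=O(|x|^{-2})$. Set
$$D[v]=\tfrac12(\nabla v+\nabla v^T),\qquad a(v,w)=2\int_\Omega D[v]:D[w].$$
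A *Stokes flow* is an admissible solution of $-\Delta u+\nabla p=0$ with $p\to0$ at infinity. Its traction $f=-pn+2D[u]n$ satisfies $a(u,v)=\int_\Gamma f\cdot v$ for every admissible $v$.

A *stroke* is a pair $(u,V)$, consisting of a Stokes flow and a rigid motion, such that
$$(u-V)\cdot n=0\ \text{ on }\Gamma,\qquad \int_\Gamma f=\int_\Gamma x\times f=0 .$$
Here $V$ is the velocity of the body, $u-V$ is the slip, and $a(u,u)$ is the power loss.

Let $\hat u_e$ be the Stokes flow equal to the constant vector $e$ on $\Gamma$. The no-slip and perfect-slip drag coefficients are the positive definite quadratic forms
$$F_0(e)=a(\hat u_e,\hat u_e)=e\cdot R_0e,$$
$$F_s(e)=\inf\{a(v,v):\ v\text{ admissible},\ v\cdot n=e\cdot n\text{ on }\Gamma\}=e\cdot R_se .$$
Clearly $F_s\le F_0$. The efficiency in the direction $e\in\mathbb S^2$ is
$$E(\Gamma,e)=\sup\{F_0(e)/a(u,u):\ (u,V)\text{ a stroke},\ V\equiv e\},$$
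with $\sup\emptyset=0$. For a body of revolution with axis $e$, this is the functional $E(\Gamma)$ of [13].

We define $E_{\rm h}(\Gamma,e)\ge E(\Gamma,e)$ by the same formula under the weaker condition $V\cdot e\equiv1$. This admits all the helical motions with net velocity $e$ considered in [2, 7].

The next lemma is a form of the minimum dissipation theorem of [15]. We call a body *symmetric* if it is invariant under the three coordinate reflections.

**Lemma 2.1.** *(a) For every body and every $e\in\mathbb S^2$, we have $1+E(\Gamma,e)\le F_0(e)/F_s(e)$.*

*(b) For a symmetric body, $1+E(\Gamma,e)\ge\min\{F_0(e_i)/F_s(e_i):\ e\cdot e_i\ne0\}$.*

*Proof.* Let $(u,e)$ be a stroke and put $J=F_0(e)/a(u,u)$. The net force vanishes, so $a(u,\hat u_e)=0$. The field $v=(Ju+\hat u_e)/(1+J)$ therefore satisfies $v\cdot n=e\cdot n$ and $a(v,v)=F_0(e)/(1+J)$. This proves (a). Part (b) is proved in Appendix A. ∎

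We also need an upper bound for the no-slip drag. Its approximate proportionality to capacity goes back to Hubbard and Douglas [8], and rigorous lower bounds are given in [1]. Let $\pi_\xi$ be the orthogonal projection onto $\xi^\perp$, and define
$$M(S)=\frac1{\pi^2}\int_{\mathbb S^2}\frac{\xi\otimes\xi}{\operatorname{Cap}(\pi_\xi S)}\,d\xi .$$

**Lemma 2.2.** *For every body, $R_0\le M(\overline K)^{-1}\le\frac{3\pi}4\operatorname{Cap}(K)\,I$.*

This lemma is auxiliary and we claim no novelty for it. Appendix A gives a short proof by Kaufman's device of averaging energies over projections [9].

## 3. Optimization problem and efficiency bounds

### 3.1. Optimization problem

The omnidirectional counterpart of the problem in [13] is
$$E_*=\sup_\Gamma\ \inf_{e\in\mathbb S^2}E(\Gamma,e),\tag{3.1}$$
where the supremum runs over all bodies. Our main result implies that $E_*$ is finite.

**Theorem 3.1.** *There is an absolute constant $C_*$ such that the following hold for every body.*

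*(a) There is a direction $e$ with $E_{\rm h}(\Gamma,e)\le C_*$.*

*(b) There is a direction $e_*$ such that $(e\cdot e_*)^2\,(1+E(\Gamma,e))\le C_*$ for all $e\in\mathbb S^2$.*

*(c) If the body is axisymmetric and its axial efficiency exceeds $C_*$, then $\sin^2\!\alpha\,(1+E(\Gamma,e))\le C_*$, where $\alpha$ is the angle between $e$ and the axis.*

*(d) If the body is convex, every orthonormal frame contains a vector $e$ with $E(\Gamma,e)\le9\pi/4-1$.*

By (b), the directions of efficiency at least $J$ lie in a band of width $O(J^{-1/2})$ around a great circle. The corresponding statement for passive bodies is as follows.

**Theorem 3.2.** *There is an absolute constant $c>0$ such that $c\operatorname{tr}R_0\le\operatorname{tr}R_s\le\operatorname{tr}R_0$ for every body.*

The drag under a Navier condition lies between $F_s$ and $F_0$. The same comparison thus holds for any distribution of slip length on $\Gamma$.

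Both theorems follow from the next inequality, which uses neither incompressibility nor the Stokes equations.

**Proposition 3.3.** *There is an absolute constant $C_0$ with the following property. Let $K$ be a body, let $m\le6$, and let $u^1,\dots,u^m\in C^1(\overline\Omega;\mathbb R^3)$ tend to zero at infinity. If $\sum_i|u^i|^2\ge1$ on $\Gamma$, then*
$$\operatorname{Cap}(K)\le C_0\sum_{i=1}^m a(u^i,u^i).\tag{3.2}$$

### 3.2. Derivation of the efficiency bounds

*Proof of Theorem 3.2.* Let $v^i$ be admissible with $v^i\cdot n=e_i\cdot n$, for $i=1,2,3$. On $\Gamma$ we have
$$\sum_i|v^i|^2\ge\sum_i(e_i\cdot n)^2=1 .$$
Applying (3.2) and minimizing over the $v^i$ gives
$$\operatorname{tr}R_s\ge\operatorname{Cap}(K)/C_0 .\tag{3.3}$$
By Lemma 2.2, $\operatorname{tr}R_0\le\frac{9\pi}4\operatorname{Cap}(K)$, and the claim follows. ∎

*Proof of Theorem 3.1.* (a) Suppose that $E_{\rm h}(\Gamma,e)>J>0$ for all $e$. By Lemma 2.2, each $e$ has a stroke $(u_e,V_e)$ with
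$$V_e\cdot e\equiv1,\qquad a(u_e,u_e)\le\frac{3\pi}{4J}\operatorname{Cap}(K).$$
The open sets $\{\xi\in\mathbb S^2:\min_\Gamma V_e\cdot\xi>1/2\}$ cover $\mathbb S^2$. Take a finite subcover, with strokes $(u^k,V^k)$.

The $V^k$ span a space of dimension $m\le6$. Relabel them so that $V^1,\dots,V^m$ maximize the absolute value of the determinant with respect to a fixed basis of that space. By Cramer's rule, every $V^k$ is a combination of these with coefficients in $[-1,1]$. Given $x\in\Gamma$, choose $k$ with $V^k(x)\cdot n(x)>1/2$. Then, at $x$,
$$\frac12<\sum_{i\le m}|V^i\cdot n|=\sum_{i\le m}|u^i\cdot n|\le\Big(6\sum_{i\le m}|u^i|^2\Big)^{1/2}.$$
Now (3.2) gives $1/24\le6C_0\cdot3\pi/(4J)$, that is, $J\le108\pi C_0$.

(b) Let $e_*$ be a unit eigenvector for the largest eigenvalue of $R_s$. By (3.3),
$$F_s(e)\ge(e\cdot e_*)^2\operatorname{Cap}(K)/(3C_0).$$
Lemmas 2.1(a) and 2.2 give the claim.

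(c) By symmetry, $F_s(e)=r_\parallel\cos^2\alpha+r_\perp\sin^2\alpha$. The same two lemmas give $r_\parallel\le\frac{3\pi}{4C_*}\operatorname{Cap}(K)$. If $C_*\ge3\pi C_0/2$, then (3.3) forces $r_\perp\ge\operatorname{Cap}(K)/(4C_0)$, and we conclude as in (b).

(d) Let $v$ be admissible with $w=v-e$ tangent to $\Gamma$. Then
$$2|D[v]|^2=|\nabla v|^2+\nabla\cdot\big((w\cdot\nabla)w\big).$$
The field $(w\cdot\nabla)w=(v\cdot\nabla)v-\nabla\times(v\times e)$ has no flux at infinity. On $\Gamma$, its normal component is $-w\cdot(w\cdot\nabla)n$, which is nonnegative for a convex body. Hence $a(v,v)\ge\int_\Omega|\nabla v|^2$.

For the fields $v^i$ of the preceding proof, the function $\varphi=(\sum_i|v^i|^2)^{1/2}$ is at least one on $\Gamma$. Therefore $\sum_ia(v^i,v^i)\ge\int_\Omega|\nabla\varphi|^2\ge\operatorname{Cap}(K)$, and (3.3) holds with $C_0=1$. By Lemmas 2.1(a) and 2.2,
$$\sum_{i=1}^3\frac1{1+E(\Gamma,e_i)}\ge\frac4{3\pi}$$
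in every orthonormal frame, which implies (d). ∎

For a nonconvex body the curvature term in (d) has no sign, and a different argument is required.

### 3.3. Proof of Proposition 3.3

Write $u=(u^1,\dots,u^m)$. Set $g=(\sum_i|D[u^i]|^2)^{1/2}$ on $\overline\Omega$ and $g=0$ in $K$. We may assume $g\in L^2$. In this section a rigid motion means an $m$-tuple of rigid motions.

The idea is that $u$ is nearly rigid on any cube in which the body blocks few lines of sight. We follow such cubes from infinity down to a point of $\Gamma$, where $|u|\ge1$, and keep track of the rigid motions along the way. There are six steps.

*1. Opacity of a cube.* Cubes are half-open, and $\ell_Q$ denotes the side of $Q$. The *children* of $Q$ are its eight dyadic subcubes. For $x\in Q$, let $\theta_Q(x)$ be the fraction of directions $\xi$ for which the ray $x+[0,\infty)\xi$ meets $K\cap Q$. The *opacity* $\theta(Q)$ is the mean of $\theta_Q$ over $Q$. It has three elementary properties.

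- **(O1)** If $P\subset Q$, then $\theta_P\le\theta_Q$ on $P$. Hence $\theta(Q)$ is at least the mean opacity of the children of $Q$.
- **(O2)** We have $\theta_Q=1$ on $K\cap Q$. Since $K$ is open, all sufficiently small cubes containing a given point of $K$ have opacity one.
- **(O3)** The fraction of pairs $(x,\xi)\in Q\times\mathbb S^2$ whose ray meets a given set of diameter $d$ is at most $Cd^2/\ell_Q^2$. Indeed, for fixed $\xi$, the point $x$ must lie in a cylinder of radius $d$.

Let $\delta>0$ be a small absolute constant, to be fixed in Steps 2 and 3. The constants $C$ in those two steps do not depend on $\delta$. Call $Q$ *clear* if $\theta(Q)\le2\delta$. For a clear cube, put
$$A_Q=\{x\in Q:\ \theta_Q(x)\le\sqrt\delta\}.$$
Then $A_Q\cap K=\emptyset$ and $|Q\setminus A_Q|\le2\sqrt\delta\,|Q|$.

*2. Rigid approximation on clear cubes.* We claim that each clear cube $Q$ carries a rigid motion $r_Q$ with
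$$\int_{A_Q}|u-r_Q|\le C\ell_Q\int_Qg .\tag{3.4}$$
It suffices to treat one field, with $\ell_Q=1$. Write $\Delta_v(x,y)=(v(x)-v(y))\cdot(x-y)$. This vanishes for rigid $v$. Conversely, Appendix A shows that
$$\min_{r\text{ rigid}}\int_Q|v-r|\le C\iint_{Q\times Q}|\Delta_v|\qquad\text{for all }v\in L^1(Q;\mathbb R^3).\tag{3.5}$$

Call a pair $(x,y)$ *visible* if the segment $[x,y]$ misses $K$. For such a pair,
$$|\Delta_u(x,y)|\le|x-y|^2\int_0^1g(x+t(y-x))\,dt .$$
Let $B$ be a unit cube, or the union of two that share a face. Changing variables in $y$ for $t\ge1/2$, and in $x$ for $t<1/2$, gives
$$\iint_{\text{visible pairs in }B\times B}|\Delta_u|\le C\int_Bg .\tag{3.6}$$

Choose $r_Q$ to minimize $\int_{A_Q}|u-r_Q|$, and set $v=(u-r_Q)\mathbf 1_{A_Q}$. By this choice, the minimum in (3.5) is attained at $r=0$. On visible pairs in $A_Q\times A_Q$ we have $\Delta_v=\Delta_u$. On all other pairs we use $|\Delta_v|\le\sqrt3\,(|v(x)|+|v(y)|)$.

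For $x\in A_Q$, the points $y\in Q$ that lie outside $A_Q$ or are not visible from $x$ have measure at most $2\sqrt\delta+C\theta_Q(x)\le C\sqrt\delta$. Consequently,
$$\int_Q|v|\le C\int_Qg+C\sqrt\delta\int_Q|v| .$$
For small $\delta$ the last term is absorbed, and (3.4) follows.

*3. Comparison of rigid motions.* We use the following form of the Remez inequality. The supremum of a polynomial of degree at most two on a cube of $\mathbb R^3$ or $\mathbb R^6$ is at most $C$ times its mean absolute value on any subset of at least half the measure.

Let $P\subset Q$ be clear cubes, and suppose that the mean of $\theta_Q$ over $P$ is at most $16\delta$. This condition is automatic when $P$ is a child of $Q$. Then $A_P\cap A_Q$ omits at most a fraction $18\sqrt\delta\le1/2$ of $P$. Applying (3.4) to both cubes gives
$$\sup_P|r_P-r_Q|\le C\,\frac{\ell_Q}{\ell_P^3}\int_Qg .\tag{3.7}$$

Next let $P,Q$ be clear cubes of the same side $\ell$ that share a face. Then
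$$\sup_{P}|r_P-r_Q|\le C\ell^{-2}\int_{P\cup Q}g .\tag{3.8}$$
To see this, take $\ell=1$. If $(x,y)\in P\times Q$ is not visible, then either the ray from $x$ through $y$ meets $K\cap P$, or the ray from $y$ through $x$ meets $K\cap Q$. Such pairs have measure at most $C\delta$. For small $\delta$, the visible pairs in $A_P\times A_Q$ therefore have measure at least $1/2$. By (3.4) and (3.6), the polynomial
$$(r_P(x)-r_Q(y))\cdot(x-y)=(r_P-r_Q)(x)\cdot(x-y)$$
has $L^1$ norm at most $C\int_{P\cup Q}g$ on these pairs. The same bound then holds for its supremum on $P\times Q$. Varying $y$ gives (3.8).

The constant $\delta$ is now fixed.

*4. Descent of an interface.* A *$t$-interface* is an ordered pair $(Q,\widetilde Q)$ of cubes of equal side that share a face and satisfy $\theta(Q)\le t<\theta(\widetilde Q)$. Its *energy* is the scale-invariant quantity
$$\varepsilon=\ell_Q^{-1}\int_{Q\cup\widetilde Q}g^2 .$$
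If $\theta(T)\le t$ and some child of $T$ has opacity greater than $t$, then two of the children form a $t$-interface. This follows from (O1), because the children are connected through faces.

**Lemma 3.4.** *Let $\delta\le t<t'\le2\delta$ and $\eta=t'-t$. Let $(Q,\widetilde Q)$ be a $t$-interface with energy $\varepsilon$. Then $Q\cup\widetilde Q$ contains a $t'$-interface $(Q',\widetilde Q')$, of side at most $\ell_Q/2$ and energy at most $\varepsilon/4$, such that*
$$\sup_{Q'}|r_{Q'}-r_Q|\le C\eta^{-4}\sqrt\varepsilon .\tag{3.9}$$

*Proof.* Take $\ell_Q=1$ and put $B=Q\cup\widetilde Q$. Divide $B$ into dyadic *cells* of side $\rho\in(c_1\eta/2,c_1\eta]$, where the absolute constant $c_1\le1/2$ is chosen at the end.

Call a cell $P\subset Q$ a *seed* if the mean of $\theta_Q$ over $P$ is at most $t'$. Seeds have opacity at most $t'$, by (O1). By Markov's inequality, their total volume is at least $1-t/t'\ge\eta$.

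Let $H$ be the union of the cells that can be joined to a seed by a chain of face-adjacent cells of $B$, all of opacity at most $t'$. Thus $|H|\ge\eta$. Apply (3.7) to the seed, and (3.8) along a chain without repetitions. The supremum of an affine map on $B$ is at most $C/\rho$ times its supremum on a cell, so
$$\sup_B|r_P-r_Q|\le C\rho^{-4}\sqrt\varepsilon\qquad\text{for every cell }P\subset H.\tag{3.10}$$

Call a dyadic cube $P\subset B$ *hot* if $\int_Pg^2>\varepsilon\ell_P^2/(8\rho)$. Every disjoint family of hot cubes satisfies
$$\sum\ell_P^2\le8\rho .\tag{3.11}$$
Subdivide each cell of $H$ repeatedly into children. Stop at a cube if it is hot or has a child of opacity greater than $t'$. Every cube reached has opacity at most $t'$. The stopping cubes are disjoint, and they cover $K\cap H$ by (O2).

Finally, call two face-adjacent cells $P\subset H$ and $\widetilde P\subset B\setminus H$ a *frontier pair*. By the definition of $H$, such a pair is a $t'$-interface.

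*Case 1: some frontier pair contains no hot cell.* Its energy is at most $\rho^{-1}\cdot2\cdot\varepsilon\rho/8=\varepsilon/4$, and (3.10) gives (3.9).

*Case 2: some stopping cube $T$ is not hot.* Two of its children then form a $t'$-interface, with energy at most $\varepsilon\ell_T/(4\rho)\le\varepsilon/4$. No cube $P$ in the chain from the cell containing $T$ down to $T$ is hot, so
$$\ell_P^{-2}\int_Pg\le\Big(\ell_P^{-1}\int_Pg^2\Big)^{1/2}\le(\varepsilon\ell_P/\rho)^{1/2}.$$
Summing (3.7) along this chain gives a geometric series bounded by $C\sqrt\varepsilon$. Together with (3.10), this proves (3.9).

Suppose that neither case occurs. Then all stopping cubes are hot, and every frontier pair contains a hot cell. By (3.11), the common faces of the frontier pairs have total area at most $48\rho$. These faces form the boundary of $H$ inside $B$. The relative isoperimetric inequality in $B$ gives $|H|\,|B\setminus H|\le C\rho$, and hence $|B\setminus H|\le C\rho/\eta$.

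A ray from a point of $\widetilde Q$ that meets $K\cap\widetilde Q$ must start in $B\setminus H$, meet the closed common face of a frontier pair, or meet a stopping cube. By (O3) and (3.11),
$$\delta<\theta(\widetilde Q)\le C\rho/\eta+C\rho\le Cc_1 .$$
This is impossible if $c_1$ is small enough. ∎

*5. Reaching the surface.* We claim that every $\delta$-interface $(Q_0,\widetilde Q_0)$, with energy $\varepsilon_0$, satisfies
$$1\le C\sup_{Q_0}|r_{Q_0}|+C\sqrt{\varepsilon_0}.\tag{3.12}$$
Apply Lemma 3.4 repeatedly, with the thresholds $t_j=2\delta-\delta/(j+1)$. This gives $t_j$-interfaces $(Q_j,\widetilde Q_j)$ with energies $\varepsilon_j\le4^{-j}\varepsilon_0$.

The closed boxes $B_j=\overline{Q_j\cup\widetilde Q_j}$ decrease to a point $x_*$. Each $B_j$ meets $K$, because $\theta(\widetilde Q_j)>0$. Each also meets the complement of $K$, because $Q_j$ is clear. Hence $x_*\in\Gamma$.

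The supremum of an affine map on $B_j$ is at most $C$ times its supremum on $Q_j$. Thus (3.9) gives the summable bounds
$$|r_{Q_{j+1}}(x_*)-r_{Q_j}(x_*)|\le C(j+1)^8\,2^{-j}\sqrt{\varepsilon_0}.$$
By (3.4), the Remez inequality and the continuity of $u$,
$$|r_{Q_j}(x_*)-u(x_*)|\le C\sqrt{\varepsilon_j}+C\sup_{A_{Q_j}}|u-u(x_*)|\longrightarrow0 .$$
It follows that $|u(x_*)-r_{Q_0}(x_*)|\le C\sqrt{\varepsilon_0}$. Since $|u(x_*)|\ge1$, this proves (3.12).

*6. End of proof.* Let $Q^L=[-L,L)^3$. As $L\to\infty$, we have $\theta(Q^L)\to0$ by (O3). By (3.4), we also have
$$\sup_{Q^L}|r_{Q^L}|\le CL^{-3}\int_{Q^L\setminus K}|u|+CL^{-1/2}\|g\|_2\longrightarrow0 .$$
For large $L$, subdivide $Q^L$ dyadically, stopping at each cube that has a child of opacity greater than $\delta$. The stopping cubes $T$ are disjoint and cover $K$. Each of them has two children that form a $\delta$-interface.

Apply (3.12) to this interface, and estimate its rigid motion by summing (3.7) over the dyadic cubes $P$ with $T\subseteq P\subseteq Q^L$. Fix $L$ so large that $r_{Q^L}$ contributes at most $1/2$. Then
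$$c\le\sum_{P\supseteq T}\ell_P^{-2}\int_Pg+\ell_T\,g_T,\qquad g_T=\Big(|T|^{-1}\int_Tg^2\Big)^{1/2}.\tag{3.13}$$
Define
$$\tilde g=g+\sum_Tg_T\mathbf 1_T,\qquad\varphi(x)=\int\frac{\tilde g(y)}{|x-y|^2}\,dy .$$
Since the cubes $T$ are disjoint, $\|\tilde g\|_2\le2\|g\|_2$.

The sum of $\ell_P^{-2}$ over all dyadic cubes containing two points $x,y$ is at most $C|x-y|^{-2}$. Also, $\ell_T\le3\int_T|x-y|^{-2}dy$ for $x\in T$. Hence (3.13) gives $\varphi\ge c$ on every $T$, and so on $K$.

Finally, $\varphi\in L^6$ and $\|\nabla\varphi\|_2=2\pi^2\|\tilde g\|_2$, because the Fourier transform of $|x|^{-2}$ is $2\pi^2/|k|$. We conclude that
$$\operatorname{Cap}(K)\le c^{-2}\|\nabla\varphi\|_2^2\le C\|g\|_2^2 ,$$
which is (3.2). ∎

## 4. Examples and discussion

Theorem 3.1 provides one inefficient direction. The first example below shows that all directions perpendicular to it can be highly efficient. The second shows that the sphere does not solve (3.1).

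**Proposition 4.1.** *(a) For every $J>0$ there is a body of revolution with $E(\Gamma,e)\ge J$ for all $e$ perpendicular to its axis.*

*(b) For every $J<3/2$ there is a body with $E(\Gamma,e)\ge J$ for all $e\in\mathbb S^2$. In particular, $3/2\le E_*<\infty$.*

Both bodies are thickenings of a set $S$ made of flat plates and segments.

- For (a), $S$ is the unit disk in the plane $x_3=0$.
- For (b), $S$ contains six elliptical plates. For $i=1,2,3$, two of them are centered at $\pm2e_i$, with semi-axis $1$ along $e_i$ and semi-axis $\beta\le1/4$ along $e_{i+1}$ (indices modulo 3). They are joined by the three segments $[-e_i,e_i]$.

For small $h$, let $K_h\supset S$ be a smoothing of the $h$-neighborhood of $S$ with the same symmetries. We require that, outside the $\sqrt h$-neighborhood of the rims and segments, $K_h$ consist of the slabs of half-thickness $h$ over the plates.

Let $Z$ be the union of all the rims, all the segments, and the plates lying in $\{x_1=0\}$. The next lemma, proved in Appendix B, says that only $Z$ resists perfect-slip motion along $e_1$.

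**Lemma 4.2.** *If $N$ is a symmetric body containing $Z$, then $\limsup_{h\to0}F_s(K_h;e_1)\le F_0(N;e_1)$.*

We also use two facts, proved in Appendix A, about the Stokeslet
$$G(x)=\frac1{8\pi}\Big(\frac I{|x|}+\frac{x\otimes x}{|x|^3}\Big).$$
First, every vector measure $\lambda$ of finite energy supported in a body $K$ satisfies
$$F_0(K;e)\ge2\,e\cdot\lambda(K)-\iint d\lambda(x)\cdot G(x-y)\,d\lambda(y).\tag{4.1}$$
Second, let $P$ be a flat ellipse with semi-axes $1$ and $\beta$, unit major axis $\tau$, and equilibrium probability measure $\sigma_P$. With $\Lambda=\log(1/\beta)$,
$$\iint G(x-y)\,d\sigma_P\,d\sigma_P=M(P)=\frac\Lambda{8\pi}\big(I+\tau\otimes\tau+o(1)\big)\qquad\text{as }\beta\to0.\tag{4.2}$$

*Proof of Proposition 4.1.* (a) Here $Z$ is a circle, which has zero capacity. Letting $N$ shrink to $Z$ in Lemmas 4.2 and 2.2 gives $F_s(K_h;e_1)\to0$. By (4.1), with $\lambda$ a small positive multiple of $e_1\sigma_S$, the drag $F_0(K_h;e_1)$ stays bounded away from zero. Lemma 2.1(b) and rotational symmetry give the claim.

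(b) Now $Z$ consists of curves and two translates of a plate $P$ with major axis $e_2$. Hence $\operatorname{Cap}(\pi_\xi Z)\le2\operatorname{Cap}(\pi_\xi P)$. Let $N$ shrink to $Z$. Lemmas 4.2 and 2.2, Fatou's lemma and (4.2) give
$$\limsup_{h\to0}F_s(K_h;e_1)\le2\,e_1\cdot M(P)^{-1}e_1=\frac{16\pi+o(1)}\Lambda .$$
In (4.1), take $\lambda=e_1\sum_Pk_P\sigma_P$. Choose $k_P=4\pi/\Lambda$ for the two plates with major axis $e_1$, and $k_P=8\pi/\Lambda$ for the other four. Distinct plates are at distance at least $3/4$, so the cross terms are $O(\Lambda^{-2})$. By (4.2), uniformly in $h$,
$$F_0(K_h;e_1)\ge\frac{40\pi+o(1)}\Lambda .$$
The same estimates hold for $e_2$ and $e_3$. Choosing first $\beta$ and then $h$ small, all three ratios $F_0(e_i)/F_s(e_i)$ exceed $1+J$, since $1+J<5/2$. Lemma 2.1(b) completes the proof. ∎

The value $3/2$ has a simple interpretation. For motion along $e_1$, the three pairs of plates move lengthwise, edgewise and broadside. Their towing drags are in the ratio $1:2:2$. Slip removes the first two contributions and leaves the third, so $1+E\approx5/2$.

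## 5. Conclusions

Although Lighthill's efficiency has no upper bound in a single direction, its minimum over directions has a universal one. The gains from elongation studied in [11, 13] therefore cannot be extended indefinitely to all directions by any design, however intricate. For a body of revolution with large axial efficiency $J$, comparable efficiencies occur only within an angle $O(J^{-1/2})$ of the axis. These statements concern directions fixed in the body, and a swimmer that is free to turn can always use its best one.

We have not determined $E_*$, and the constant produced by our proof is very large. It would be interesting to know whether $E_*=3/2$, and whether the sphere solves (3.1) among convex bodies, for which the optimal value lies between $1/2$ and $9\pi/4-1$.

## Appendix A. Auxiliary proofs

*Proof of Lemma 2.1(b).* Say that a field has the *parity of $e_i$* if it transforms under the coordinate reflections as the constant field $e_i$ does. There is nothing to prove unless $F_s(e_i)<F_0(e_i)$ for each relevant $i$.

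Write $F=F_0(e_i)$, and let $v$ be admissible with $v\cdot n=e_i\cdot n$ and $q=a(v,v)<F$. Averaging over the reflections, with signs, and passing to the Stokes flow with the same boundary values do not increase the dissipation. We obtain a Stokes flow $w$ with the parity of $e_i$, with $w\cdot n=e_i\cdot n$ and $a(w,w)\le q$.

Decompose $w=k\hat u_{e_i}+s$ with $a(s,\hat u_{e_i})=0$. By this orthogonality and by parity, $s$ exerts no net force or torque. Also $a(s,s)\le q-k^2F$, so $|k|<1$. Thus $(s/(1-k),e_i)$ is a stroke, and its efficiency is at least
$$\frac{F(1-k)^2}{q-k^2F}\ge\frac Fq-1 .$$
The last inequality is equivalent to $(q-kF)^2\ge0$.

Fields of different parities are orthogonal for $a$. Combining these strokes with the coefficients $e\cdot e_i$, and letting $q\to F_s(e_i)$, proves the claim. ∎

*Proof of Lemma 2.2.* Polar coordinates about $x$ give
$$G(x)=\frac1{\pi^2}\int_{\mathbb S^2}\frac{\xi\otimes\xi}{4\pi|\pi_\xi x|}\,d\xi ,\tag{A.1}$$
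since both sides have the eigenvalue $1/(4\pi|x|)$ along $x$ and $1/(8\pi|x|)$ across it.

Let $f$ be the traction of $\hat u_e$, and put $\Phi=\int_\Gamma f=R_0e$. The single-layer representation of a translating body [16] states that $\int_\Gamma G(x-y)f(y)\,dS_y=e$ for $x\in\overline K$. Hence
$$\Phi\cdot R_0^{-1}\Phi=\iint_{\Gamma\times\Gamma}f(x)\cdot G(x-y)f(y).$$
Insert (A.1). The resulting integral converges absolutely. For almost every $\xi$, apply (2.1) to the image of $(f\cdot\xi)\,dS$ under $\pi_\xi$, which has total mass $\Phi\cdot\xi$. This gives $\Phi\cdot R_0^{-1}\Phi\ge\Phi\cdot M(\overline K)\Phi$ for all $\Phi$, which is the first inequality. The second follows from $\operatorname{Cap}(\pi_\xi\overline K)\le\operatorname{Cap}(K)$ and $\int\xi\otimes\xi\,d\xi=\frac{4\pi}3I$. ∎

*Proof of (3.5).* Center the unit cube $Q$ at the origin. Then
$$12\int_Q\Delta_v(x,y)\,y\,dy=b(x)-v(x)$$
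for an affine map $b$. Writing $[v]=\iint|\Delta_v|$, we get $\|v-b\|_1\le C[v]$. It follows that $[b]\le[v]+C\|v-b\|_1\le C[v]$. On the finite-dimensional space of affine maps, $[\,\cdot\,]$ is a seminorm whose kernel consists of the rigid motions. Hence $\|b-r\|_1\le C[b]$ for some rigid $r$. ∎

*Proof of (4.1) and (4.2).* By (A.1), $G$ is a positive semidefinite kernel. Expanding the energy of $f\,dS-\lambda$, with $f$ as in the proof of Lemma 2.2, gives (4.1).

The equilibrium density of an ellipse with semi-axes $\alpha_1\ge\alpha_2$ is proportional to $(1-x_1^2/\alpha_1^2-x_2^2/\alpha_2^2)^{-1/2}$. Its capacity is asymptotic to $4\pi\alpha_1/\log(\alpha_1/\alpha_2)$ as $\alpha_2/\alpha_1\to0$. By the first of these classical facts, the image of $\sigma_P$ under $\pi_\xi$ is the equilibrium measure of $\pi_\xi P$ for almost every $\xi$. The first equality in (4.2) then follows from (A.1).

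By the second fact, $\Lambda\operatorname{Cap}(\pi_\xi P)\to4\pi|\pi_\xi\tau|$ for almost every $\xi$. Fatou's lemma and (A.1) show that every limit point of $M(P)/\Lambda$ dominates $G(\tau)$ as a quadratic form. On the other hand,
$$\frac{\operatorname{tr}M(P)}\Lambda=\frac2{\Lambda\operatorname{Cap}(P)}\longrightarrow\frac1{2\pi}=\operatorname{tr}G(\tau).$$
Hence $M(P)/\Lambda\to G(\tau)=(I+\tau\otimes\tau)/(8\pi)$. ∎

## Appendix B. Proof of Lemma 4.2

Take the no-slip flow past $N$ with velocity $e_1$, extend it by $e_1$ inside $N$, and convolve it with a radial mollifier of small support. The result $v$ is smooth and divergence-free in $\mathbb R^3$. It equals $e_1$ near $Z$, has the parity of $e_1$, and satisfies $2\int|D[v]|^2\le F_0(N;e_1)$.

For small $h$, we have $v=e_1$ on all of $\partial K_h$ except the flat faces of the plates lying in $\{x_2=0\}$ or $\{x_3=0\}$. We correct $v$ on these faces.

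Consider a plate $P\subset\{x_3=0\}$, the other case being identical. Write $\bar x=(x_1,x_2)$, and for $\bar x\in P$ define
$$b_h(\bar x)=-\int_0^h(v_1-1,\ v_2)(\bar x,s)\,ds .$$
For small $h$ this field vanishes in a fixed neighborhood of the rim, and we extend it by zero. It is $O(h)$ in $C^2$. By parity, $v_3$ is odd in $x_3$. Incompressibility then gives $v_3(\bar x,\pm h)=\pm\nabla\cdot b_h$ on $P$.

Fix a smooth function $\chi$ that equals one near $0$ and vanishes beyond $1/4$. Add to $v$ the field
$$\big(\chi'(|x_3|)\,b_h(\bar x),\ -\operatorname{sgn}(x_3)\,\chi(|x_3|)\,\nabla\cdot b_h(\bar x)\big).$$
Outside $K_h$, this field is smooth, divergence-free and $O(h)$ in $C^1$, with support in a fixed bounded set. It cancels the normal component of $v$ on both faces of $P$ and vanishes on the rest of $\partial K_h$.

After correcting each plate in this way, we obtain an admissible field $v_h$ for $K_h$ with $v_h\cdot n=e_1\cdot n$ and $a(v_h,v_h)\le F_0(N;e_1)+O(h)$. ∎
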